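\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\lceil d\rceil}
\newcommand{\Xs}{X^{*}}
\newcommand{\Xst}{X^{*\top}}
\newcommand{\Xh}{\widehat X}
\newcommand{\Gh}{\widehat\Gamma}

\title{Tensor singular vectors attain the exact recovery threshold\\ in censored hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a censored graph, the signs of one eigenvector recover two communities down to the
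information-theoretic threshold. Yuan, Zhao and Zhao asked whether a spectral algorithm
without refinement can do the same for $m$-uniform hypergraphs, censored or not. We show
that it can for every $m\ge3$: take the signs of the second Tucker singular vector of an
imputed adjacency tensor. The proof rests on an entrywise expansion for the singular
vectors of a sparse random tensor with low-rank mean, in a regime where the noise exceeds
the signal in operator norm by a power of $n$. The expansion holds, and plain higher-order
orthogonal iteration computes the vectors, once the expected degree is of larger order than
$(\log n/\log\log n)^{(m-2)/(m-1)}$. This order is sharp: below it, the iteration can lose
the true subspace even when started on it. We also show that for $m\ge4$ the outlier
eigenvectors of weighted graph projections miss the threshold, by a factor exponential in $m$.
\end{abstract}

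\section{Introduction}

Spectral algorithms are among the most widely used tools for community detection. For
graphs they are also optimal. The signs of one eigenvector recover two symmetric
communities down to the information-theoretic threshold, both in the stochastic block
model \cite{AFWZ20} and when most edge statuses are censored \cite{DGMS21}. No step that
revisits the estimated labels is needed.

For hypergraphs, the relevant algorithms fall into three groups.
(1) Some attain the threshold by repeatedly or finally correcting a discrete labelling
\cite{CLW19,ZT21,WPW23}. The algorithm of Yuan, Zhao and Zhao \cite{YZZ21}, who found the
threshold for censored hypergraphs, is of this kind.
(2) Some project the hypergraph to a weighted graph and use a semidefinite program or an
eigenvector \cite{KBG18,GJ23}. In the uncensored model these are optimal for $m=3$, but not
for $m\ge4$.
(3) Some use singular vectors of the adjacency tensor. Ke, Shi and Xia \cite{KSX20} prove
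consistency for a version of higher-order orthogonal iteration (HOOI) \cite{DDV00} that
truncates large rows at every step. They truncate because the row norms of the plain
iteration are not controlled by their analysis.

The problem left open in \cite{YZZ21}, for censored and uncensored hypergraphs alike, is
whether a single spectral algorithm without refinement attains the threshold. That paper
points to the lack of a spectral theory for tensors as the obstacle. The difficulty is
easy to see. With about $n\log n$ observed hyperedges, the expected tensor has operator
norm of order $n^{1-m/2}\log n$, while one hyperedge already gives the noise an operator
norm of order one (see \cite{ZZ21} for such norms). Existing entrywise results cover other
regimes. The analysis of HOOI in \cite{AZ22} is for subgaussian noise that the signal
dominates. The results on tensor completion in \cite{CLPC19,WCW21} need about $n^{3/2}$
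entries for $m=3$. With a nearly linear number of entries, \cite{MX24} treats one power
step from an accurate independent start.

In this paper we develop the entrywise theory of tensor singular vectors down to its
critical sparsity, and we use it to solve the problem of \cite{YZZ21}.

\subsection{The censored hypergraph block model}

Fix $m\ge3$. We use the letter $e$ for an $m$-element subset of $[n]$, and we write $A_e$
for the corresponding entry of a symmetric tensor $A$.

\begin{Definition}[\cite{YZZ21}]
In the model $\mathcal H_m(n,p,q,\alpha)$, the labels $\sigma_1,\dots,\sigma_n$ are
independent uniform signs, and $I_\pm=\{i:\sigma_i=\pm1\}$. Given $\sigma$, the entries
$A_e\in\{1,0,*\}$ are independent. With probability $1-\alpha$ the entry is censored, that
is, $A_e=*$. Otherwise it is Bernoulli with mean $p$ if $e\subset I_+$ or $e\subset I_-$,
and with mean $q$ if not.
\end{Definition}

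Throughout, $0<q<p<1$ are fixed and
\[
\alpha=\frac{d}{n^{m-1}} .
\]
The \emph{uncensored model} is $\mathcal H_m(n,a\alpha,b\alpha,1)$ with fixed $a>b>0$. An
estimator achieves \emph{exact recovery} if it equals $\sigma$ or $-\sigma$ with
probability $1-o(1)$. For $d=t\log n$, exact recovery is possible if $t>I_m$ and impossible
if $t<I_m$, where
\begin{equation}\label{Im}
I_m=\frac{2^{m-1}(m-1)!}{(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2}
\qquad\text{or}\qquad
I_m=\frac{2^{m-1}(m-1)!}{(\sqrt a-\sqrt b)^2}
\end{equation}
in the censored model \cite{YZZ21} and the uncensored model \cite{KBG18,ZT21}, respectively.

\subsection{Summary of main results}

Define the critical degree
\[
d_*=\Big(\frac{\log n}{\log\log n}\Big)^{\frac{m-2}{m-1}} .
\]
Theorem \ref{entrywise} concerns a general sparse random tensor with low-rank mean. For
$d\gg d_*$ it gives an entrywise expansion of the singular vectors, a variational property
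that identifies them, and the convergence of plain HOOI. Theorem \ref{breakdown} shows
that the iteration can break down for $d\ll d_*$. Theorem \ref{recovery} says that the
signs of the second singular vector achieve exact recovery for all $t>I_m$, in both
models. Theorem \ref{matrix} gives the sharp threshold $K_m$ for the outlier eigenvectors
of weighted graph projections. Table \ref{region} compares the two methods.

\begin{table}[h]
\centering
\caption{\it Exact recovery without refinement in the censored model, $d=t\log n$.}
\label{region}
\smallskip
\begin{tabular}{|lll|}
\hline
Region & Graph projections & Tensor singular vector\\ \hline
(a) $t<I_m$ & fail & fails (as does every estimator)\\
(b) $I_m<t<K_m$ (nonempty iff $m\ge4$) & fail & succeeds\\
(c) $t>K_m$ & succeed & succeeds\\ \hline
\end{tabular}
\end{table}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius
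norm, and $M^+$ for the pseudoinverse. For a matrix or vector $X$ with rows
$X_1,\dots,X_n$, let
\[
|X|_s=\Big(\frac1n\sum_i\|X_i\|^s\Big)^{1/s},\qquad |X|_\infty=\max_i\|X_i\|\le n^{1/s}|X|_s .
\]
A \emph{frame} is an $n\times r$ matrix with $X^\top X=nI$. We write $x\lesssim y$ for
$x=O(y)$ and $x\ll y$ for $x=o(y)$. ``With high probability'' means with probability
$1-o(1)$, and $n$ is always sufficiently large.

\section{Main Results}

\subsection{Singular vectors of sparse random tensors}

For a symmetric tensor $T$ of order $m$ and an $n\times r$ matrix $X$, define the
$n\times r^{m-1}$ matrix $T[X]$ and the $n\times n$ graph projection $W(T)$ by
\[
T[X]_i=\frac1d\sum_{i_2,\dots,i_m}T_{ii_2\dots i_m}\,X_{i_2}\otimes\dots\otimes X_{i_m},
\qquad
W(T)_{ij}=\frac1d\sum_{i_3,\dots,i_m}T_{iji_3\dots i_m}.
\]
One step of HOOI replaces a frame $X$ by a frame of the leading $r$-dimensional left
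singular subspace of $T[X]$. This subspace depends only on the span of $X$. At a fixed
point, the leading left singular vectors of $T[X]$ are called (Tucker) singular vectors
of $T$. They are critical points of $\|X^\top T[X]\|_F$, the objective whose maximizers for
$m=2$ span the leading eigenspace.

Fix $r\ge1$ and $\kappa\ge2$. Let $T=T^*+E$ satisfy the following conditions.
\begin{itemize}
\item[(A1)] $E=Z-\EE Z+E'$, where $Z$ and $E'$ are symmetric. The tensor $Z$ vanishes on
tuples with a repeated index. The entries $Z_e$ are independent, with $|Z_e|\le\kappa$ and
$\PP(Z_e\ne0)\le\kappa\alpha$. The tensor $E'$ is deterministic. Its entries are bounded in
absolute value by $\kappa\alpha n^{-1/3}$ on tuples of distinct indices, and by
$\kappa\alpha$ on the others.
\item[(A2)] $T^*_{i_1\dots i_m}=\alpha\langle\mathcal C,\Xs_{i_1}\otimes\dots\otimes\Xs_{i_m}\rangle$
for a deterministic frame $\Xs$ with $|\Xs|_\infty\le\kappa$ and a deterministic symmetric
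core $\mathcal C$. The $r\times r^{m-1}$ unfolding $\Gamma$ of $\mathcal C$ has its $r$
singular values in $[1/\kappa,\kappa]$.
\end{itemize}
These conditions allow several communities, bounded degree corrections, mixed memberships
and missing entries. The \emph{overlap} of a frame $X$ is the least singular value of
$\Xst X/n$.

\begin{Theorem}\label{entrywise}
Assume (A1), (A2) and $d_*\ll d\le n^{o(1)}$. With high probability, HOOI has a fixed point
$\Xh$ with the following properties.
\begin{itemize}
\item[(i)] $\Xh^\top T[\Xh]/n=\Gamma+o(1)$, $|\Xh|_{\dd}=O(1)$, and
\begin{equation}\label{expansion}
\big|\Xh-T[\Xs]\,\Gamma^+\big|_{\dd}=o(1).
\end{equation}
\item[(ii)] For any fixed $\mu$, every frame $X$ with $|X|_\infty\le\mu$ whose span differs
from that of $\Xh$ satisfies $\|X^\top T[X]\|_F<\|\Xh^\top T[\Xh]\|_F$.
\item[(iii)] Let $X^0$ be any given deterministic frame with $|X^0|_\infty\le\kappa$ and
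overlap at least $1/\kappa$. The HOOI iterates from $X^0$, suitably rotated, satisfy
$\|X^\ell-\Xh\|_F\le2^{1-\ell}\sqrt{rn}$ for all $\ell$. If $W(T^*)$ has $r$ eigenvalues of
modulus at least $1/\kappa$, the same holds when $X^0$ is formed by the $r$ eigenvectors of
$W(T)$ with eigenvalues of largest modulus.
\end{itemize}
\end{Theorem}

The matrix $T[\Xs]\Gamma^+$ is linear in the data. By \eqref{expansion} and Markov's
inequality, it approximates all but $ne^{-\omega(d)}$ rows of $\Xh$ to within any fixed
error. If $d\ge c\log n$, then $n^{1/d}=O(1)$. In that case \eqref{expansion} holds for
$|\cdot|_\infty$, and $|\Xh|_\infty=O(1)$. Part (ii) then identifies the span of $\Xh$
without reference to an algorithm: for every large constant $\mu$, it is the unique global
maximizer among frames with $|X|_\infty\le\mu$. Some such restriction is needed, since a
vector concentrated on one hyperedge can make the objective polynomially larger.

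The next result shows that the condition $d\gg d_*$ cannot be improved in order, already
for rank one.

\begin{Theorem}\label{breakdown}
Let $T$ be the adjacency tensor of the Erd\H os--R\'enyi $m$-uniform hypergraph with
hyperedge probability $\alpha$, so that (A1) and (A2) hold with $r=1$ and $\Xs=\one$.
Suppose $1\le d\ll d_*$, and start HOOI at $X^0=\Xs$. With high probability, the overlap of
$X^\ell$ is $o(1)$ at step $\ell=1+\lceil\log_2\log n\rceil$.
\end{Theorem}

For graphs, the largest degrees take over the leading eigenvalue at
$d\asymp(\log n/\log\log n)^{1/2}$ \cite{KS03}. For tensors the mechanism is different. The
obstruction is one hyperedge all of whose nodes have high degree, on which the iteration
grows doubly exponentially. Since $d_*\ll\log n$, it does not arise in the exact recovery
regime.

\subsection{Spectral algorithm for exact recovery}

In the censored model, put
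\[
\theta=\log\frac{p(1-q)}{q(1-p)},\qquad y=\frac1\theta\log\frac{1-q}{1-p},\qquad
Z_e=\begin{cases}A_e-y,&A_e\ne *,\\ 0,&A_e=*.\end{cases}
\]
Then $\theta Z_e$ is the log-likelihood ratio of the observation $A_e$. This weighting is
the one used for graphs in \cite{DGMS21}. Let $T$ be obtained by adding $\alpha y$ to every
entry of $Z$. Thus $T/\alpha$ imputes the value $y$ at censored entries, and $T_e/\alpha$
is an unbiased estimate of the hyperedge probability. In the uncensored model take
$T=Z=A$, so that no parameter needs to be known.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1:} Signs of the second tensor singular vector.\\[2pt]
\textbf{Input:} the hypergraph $A$.\\
\textbf{Step 1: encoding.} Form the tensor $T$.\\
\textbf{Step 2: singular vectors.} Run $\lceil20\log n\rceil$ steps of HOOI with $r=2$,
starting from the two eigenvectors of $W(T)$ with eigenvalues of largest modulus. Let $u$
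be the second left singular vector in the last step.\\
\textbf{Output:} $\hat\sigma=\operatorname{sign}(u)$.}}
\medskip

\begin{Theorem}\label{recovery}
Fix $m\ge3$ and consider the censored or the uncensored model, with $I_m$ as in \eqref{Im}.
If $d_*\ll d\le n^{o(1)}$, then with high probability Algorithm 1 mislabels at most
\[
n\exp\big(-(1-o(1))\,d/I_m\big)
\]
nodes, up to a global sign. In particular, it achieves exact recovery if $d=t\log n$ with
$t>I_m$.
\end{Theorem}

Theorem \ref{recovery} answers the question of \cite{YZZ21}. The algorithm does not split
the sample, truncate, or form labels before its last line. By Theorem \ref{entrywise}, the
graph projection only supplies a starting point for computing the singular vectors. Each
step of HOOI costs $O(nd)$ operations, since the constant part of $T$ has rank one.

\subsection{Spectral algorithms on graph projections}

One may ask whether a better weighted matrix could replace the tensor. For fixed weights
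$w=(w_1,w_0,w_2)$ with $(w_1,w_0)\ne(0,0)$, give each present hyperedge the value $w_1$,
each absent one the value $w_0$, and all other tuples the value $0$. Then add $w_2\alpha$
to every entry. Call the result $T^w$, and let $W^w=W(T^w)$. Up to scaling, the weighted
graph in \cite{YZZ21} is the case $w=(1,0,0)$. At most two eigenvalues of $W^w$ do not tend
to zero. We call the span of their eigenvectors the \emph{outlier space}.

Let $\varepsilon\in\{\pm1\}^{m-1}$ be uniform and let $z=\sum_j\varepsilon_j$. For $a,b>0$,
let $\pi_{a,b}$ equal $a$ if $z=m-1$ and $b$ otherwise. Define
\begin{equation}\label{Km}
\Lambda_m(a,b)=\max_{\vartheta\in\RR}\EE\big[\pi_{a,b}\,(1-e^{-\vartheta z})\big],\qquad
K_m=\frac{(m-1)!}{\Lambda_m(p,q)+\Lambda_m(1-p,1-q)} .
\end{equation}

\begin{Theorem}\label{matrix}
Consider the censored model with $d=t\log n$.
\begin{itemize}
\item[(i)] If $t>K_m$, then for suitable $w$ the signs of the leading eigenvector of $W^w$
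achieve exact recovery.
\item[(ii)] If $t<K_m$, then for every $w$, with high probability, no vector in the outlier
space of $W^w$ has sign pattern $\pm\sigma$. Moreover, for any fixed finite set of weights,
with high probability two nodes from different communities have rows that differ by $o(1)$
in the frames of all the corresponding outlier spaces.
\item[(iii)] $K_3=I_3$, and $K_m>I_m$ for $m\ge4$. Furthermore,
\[
\frac{K_m}{I_m}\ge\frac{2^{m-2}}{m-1}\min\Big\{\frac qp,\frac{1-p}{1-q}\Big\}.
\]
\end{itemize}
\end{Theorem}

The function $\Lambda_m$ comes from \cite{KBG18}, and part (i) is the censored counterpart
of a theorem of \cite{GJ23}. Part (ii) shows that reweighting does not close the gap, and
that several projections together still leave no margin between the communities. It makes
no claim about matrices that depend nonlinearly on the data.

\section{Proof of Theorem \ref{entrywise}}\label{sec:entry}

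We compare the iteration with its leave-one-out copies, a device taken from
\cite{AFWZ20,MWCC20,AZ22}. Two further ingredients are needed here. First, although $E$ has
large operator norm, it is small when all but two of its arguments lie in a certain class
of vectors. Second, the rows of the iterates need not be bounded when $d\ll\log n$, so we
carry all their empirical moments through the induction.

Moment orders are positive integers. Put
\[
\psi(s)=\frac{s/d}{\log(1+s/d)},\qquad s_0=\lceil d^{1/4}\rceil,\qquad
s_1=\lceil d+\log n\rceil,\qquad L=\psi(s_1),\qquad \Delta=dL .
\]
The function $\psi$ is increasing and at least $1$. Also $\psi(2d)\le2$, and
$\psi(cs)\le c\psi(s)$ for $c\ge1$. We claim that
\begin{equation}\label{rho}
\rho:=d^{-1/6}+(L^{m-2}/d)^{1/4}=o(1).
\end{equation}
If $d\ge(\log n)^{1-1/m}$, then $L\lesssim(\log n)^{1/m}$ and the claim is clear. Otherwise
$L\lesssim\log n/(d\log\log n)$, so $L^{m-2}/d\lesssim(d_*/d)^{m-1}=o(1)$. In particular
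$\Delta=o(d^2)$. Since $d\ge(\log n)^{1/3}$, the number $2^{-s_0}$ is smaller than any fixed
negative power of $d$ or of $\log n$.

\subsection{A moment inequality}

The following bound is in the spirit of \cite{L97}.

\begin{Lemma}\label{moment}
Let $\xi_e$ be independent Bernoulli variables with means at most $\kappa\alpha$. Let
$F_e\ge0$ be numbers, and put $a_s=(n^{1-m}\sum_eF_e^s)^{1/s}$. Suppose that $a_s\le c_1$
for $s\le s_0$ and $a_s\le c_2\psi(s)^\gamma$ for all $s$, where $c_1,c_2>0$ and
$\gamma\ge2$ are constants. Then there is $c_3$, depending only on $c_2$ and $\gamma$, such
that for large $n$ and all $\nu\le s_1$,
\[
\Big\|\sum_e\xi_eF_e\Big\|_{L^\nu}\le e^{\kappa+1}\big(c_1d\,\psi(\nu)+c_3\psi(\nu)^\gamma\big).
\]
\end{Lemma}

\begin{proof}
The $\nu$-th moment is $\nu!$ times the coefficient of $x^\nu$ in
$\prod_e\big(1+\sum_{s=1}^\nu\EE(\xi_eF_e)^sx^s/s!\big)$. All coefficients are nonnegative.
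Hence, for any $x>0$,
\[
\EE\Big(\sum_e\xi_eF_e\Big)^\nu\le\Big(\frac\nu x\Big)^\nu
\exp\Big(\kappa d\sum_{s=1}^\nu\frac{(a_sx)^s}{s!}\Big).
\]
Take $x=\nu/(c_1d\psi(\nu)+c_3\psi(\nu)^\gamma)$. Then $c_1x\le\log(1+\nu/d)$, so the terms
with $s\le s_0$ contribute at most $\kappa\nu$ to the exponent.

Since $\gamma\ge2$, the function $\psi(s)^\gamma/s$ is increasing once $s/d$ exceeds a
constant, and $\psi$ is bounded before that point. Thus, for $s_0<s\le\nu$,
\[
\frac{a_sx}{s}\le C_\gamma c_2x\Big(\frac1{s_0}+\frac{\psi(\nu)^\gamma}{\nu}\Big)
\le C_\gamma c_2\Big(\frac{\log(1+s_1/d)}{c_1s_0}+\frac1{c_3}\Big)\le\frac1{2e},
\]
provided $c_3$ and then $n$ are large. As $s!\ge(s/e)^s$, these terms contribute at most
$\kappa d2^{-s_0}\le1$.
\end{proof}

\subsection{The noise on tame vectors}

Let $\xi_e$ be the indicator of $Z_e\ne0$, and call $e$ \emph{active} if $\xi_e=1$. For
$i\ne j$, let $B_{ij}$ count the active hyperedges containing $i$ and $j$, and set
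$B_{ii}=0$. A vector or matrix $X$ is \emph{$\mu$-tame} if
\[
|X|_2\le\mu,\qquad \#\{j:\|X_j\|>\mu\}\le\frac{\mu n}{d^4},\qquad
\max_i\sum_jB_{ij}\|X_j\|^{2m-4}\le\mu\,(\Delta+L^{2m-4}).
\]
We say \emph{tame} when $\mu$ is a constant, and implied constants may depend on it. We
write $E(x_1,\dots,x_m)$ for the multilinear form of $E$.

\begin{Lemma}\label{noise}
Under (A1), the following holds with high probability. Every node lies in $O(\Delta)$
active hyperedges, $\max_{i,j}B_{ij}\le2$, and
\[
|E(u,v,x_3,\dots,x_m)|\lesssim\rho d\,\|u\|\|v\|
\]
for all $u,v\in\RR^n$ and all tame $x_3,\dots,x_m\in\RR^n$.
\end{Lemma}

\begin{proof}
We first show that four events have high probability.

(a) \emph{Degrees.} By Lemma \ref{moment} with $F_e=1$ and $\gamma=2$, each degree has
$L^{s_1}$ norm $O(\Delta+L^2)=O(\Delta)$. Since $s_1\ge\log n$, Markov's inequality and a
union bound show that all degrees are $O(\Delta)$. Also
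$\PP(\max B_{ij}\ge3)\lesssim n^2(d/n)^3=o(1)$.

(b) \emph{$|E(x_1,\dots,x_m)|\lesssim n\sqrt d$ whenever all $|x_a|_\infty\le1$.} By
multilinearity it suffices to treat the $2^{mn}$ choices of sign vectors. For each choice,
the random part is a sum of independent bounded centered terms with total variance $O(nd)$.
Apply Bernstein's inequality and a union bound. The part $E'$ contributes $O(dn^{2/3})$.

(c) \emph{$\|B-\EE B\|\le\rho d$.} For $a<b$, let $B^{ab}_{ij}$ count the active hyperedges
whose $a$-th smallest node is $i$ and whose $b$-th smallest node is $j$. Then $B$ is the
sum of the matrices $B^{ab}$ and their transposes (compare \cite{GJ23}). The entries of
$B^{ab}$ are independent, and they are dominated by i.i.d.\ variables
$N_{ij}\sim\mathrm{Bin}(n^{m-2},\kappa\alpha)$. Symmetrization and the contraction
principle give $\EE\|B^{ab}-\EE B^{ab}\|\le2\EE\|(\pm N_{ij})\|$, with independent uniform
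signs. By Seginer's theorem \cite{S00}, the expected norm of a square matrix with i.i.d.\
centered entries is at most a constant times the expected largest Euclidean norm of a row.
Hence, by the Cauchy--Schwarz inequality,
\[
\EE\|B-\EE B\|\lesssim\Big(\EE\max_{i,j}N_{ij}\cdot\EE\max_i\sum_jN_{ij}\Big)^{1/2}\lesssim\sqrt\Delta .
\]
Here we used $\max N_{ij}\le2+\sum_{i,j}\binom{N_{ij}}3$, and the moment bound in (a) for
the row sums. Since $\sqrt\Delta\le\rho^2d$, Markov's inequality proves (c).

(d) \emph{For every set of $s\le n/d^2$ nodes, fewer than $3s$ active hyperedges contain two
or more of its nodes.} The failure probability is at most
\[
\sum_{1\le s\le n/d^2}\Big(\frac{en}s\Big)^s\Big(\frac{e\kappa sd}{3n}\Big)^{3s}
\le\sum_{s\ge1}\Big(\frac Cd\Big)^s=o(1).
\]

Assume (a)--(d), and let $\|u\|=\|v\|=1$. Let $J$ be the set of coordinates where some
$x_a$ exceeds $\mu$ in absolute value, so $|J|\lesssim n/d^4$. Let $x_a'$ be $x_a$ with
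these coordinates set to zero. We will use that each entry of $E$ is $O(\xi_e+\alpha)$,
where $\xi=0$ on tuples with a repeated index.

Write $u=u'+u''$, where $u'$ keeps the coordinates of modulus at most $d^{1/6}/\sqrt n$.
Then $\|u''\|_1\le d^{-1/6}\sqrt n$. Split $v$ in the same way. By (b),
$|E(u',v',x_3',\dots,x_m')|\lesssim d^{5/6}$. By (c) and $\EE B_{ij}\lesssim d/n$,
\[
|E(u'',v,x_3',\dots,x_m')|\lesssim\sum_{i,j}B_{ij}|u_i''||v_j|+\frac dn\|u''\|_1\|v\|_1
\lesssim\rho d+d^{5/6}.
\]
The term with $(u',v'')$ is bounded in the same way. So
$|E(u,v,x_3',\dots,x_m')|\lesssim\rho d$.

It remains to bound the sum over tuples in which one of $i_3,\dots,i_m$ lies in $J$. The
$O(\alpha)$ part of the entries contributes $O(d\sqrt{|J|/n})=o(1)$. The active part
contributes $O(\|M\|)$, where $M_{ij}$ is the sum of $\prod_{a\ge3}|x_a(i_a)|$ over those
tuples for which $\{i,j,i_3,\dots,i_m\}$ is active. The matrix $M$ is symmetric, and each
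entry has $O(1)$ terms by (a). Therefore
\[
\sum_jM_{ij}^2\lesssim\sum_{a\ge3}\sum_lB_{il}|x_a(l)|^{2m-4}\lesssim\Delta+L^{2m-4}\lesssim(\rho d)^2 .
\]
Moreover, $M$ is supported on $O(\Delta|J|)\le n/d^2$ nodes. By (d), every subset of these
nodes contains a node with $O(1)$ neighbours in that subset. So they can be ordered in such
a way that each has $O(1)$ later neighbours. In this order $M=M_1+M_1^\top$, where $M_1$ has
$O(1)$ nonzero entries in each row. The Cauchy--Schwarz inequality gives
$\|M_1x\|^2\lesssim\sum_{i,j}M_{ij}^2x_j^2\lesssim(\rho d)^2\|x\|^2$ for all $x$.
\end{proof}

On the event of Lemma \ref{noise}, matrices with bounded rows are tame, and so are matrices
of Frobenius norm $O(L)$. Tameness is preserved by adding two tame matrices and by
decreasing row norms.

We treat HOOI and matrix iteration together. For $k\in\{1,m-1\}$, write
$T[X;m-1]=T[X]$ and $T[X;1]=W(T)X$. The second expression places the tame vector $\one$ in
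the last $m-2$ arguments. Let $E^{(i)}$ be $E$ with all entries that have an index $i$ set
to zero. For tame $X,X'$, changing one argument at a time and applying Lemma \ref{noise}
gives
\begin{align}
\|E[X;k]\|_F+\|E^{(i)}[X;k]\|_F&\lesssim\rho\sqrt n,\label{E1}\\
\|E[X;k]-E[X';k]\|_F&\lesssim\rho\|X-X'\|_F,\label{E2}\\
\|E[X;k]-E^{(i)}[X;k]\|_F&\le\|E[X;k]_i\|+O(\rho)(1+\|X_i\|).\label{E3}
\end{align}
For $E^{(i)}$, we used that its form is that of $E$ with coordinate $i$ of every argument
set to zero. In \eqref{E3}, the first term is row $i$ and the second bounds all other rows.

\subsection{One step of the iteration}

We represent each subspace by an \emph{aligned} frame $X$, that is, one for which $\Xst X$
is symmetric and positive semidefinite. All ties are broken by a fixed measurable rule.

\begin{Lemma}\label{step}
Let $S,S'$ be $r\times r^k$ matrices with singular values in $[(2\kappa)^{-m},\kappa]$, and
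let $N,N'$ be $n\times r^k$ matrices of Frobenius norm $o(\sqrt n)$. Let $\Phi(S,N)$ be the
aligned frame of the leading $r$-dimensional left singular subspace of $\Xs S+N$. Then
\begin{gather*}
\Phi(S,N)=\Xs H+NG,\qquad \|H-I\|+\|G-S^+\|\le C_2\|N\|_F/\sqrt n,\\
\|\Phi(S,N)-\Phi(S',N')\|_F\le C_2\big(\|N-N'\|_F+\|N\|_F\|S-S'\|\big),
\end{gather*}
where $C_2$ depends only on $m,r,\kappa$.
\end{Lemma}

\begin{proof}
Put $Y=\Xs S+N$, $P=\Xst N/n$ and $Q=N^\top N/n$. Then
$Y^\top Y/n=S^\top S+S^\top P+P^\top S+Q$. This matrix has $r$ eigenvalues bounded away from
zero, and the others are $o(1)$. Let $\Omega$ be its inverse on the leading eigenspace and
zero on the complement. The projection on the required subspace is $Y\Omega Y^\top/n$.
Applying it to $\Xs$ and normalizing gives $\Phi=YG$, where
\[
G=\Omega(S+P)^\top\big((S+P)\Omega(S+P)^\top\big)^{-1/2}.
\]
Put $H=SG$. By the spectral gap, $G$ and $H$ are smooth functions of the
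finite-dimensional variable $(S,P,Q)$ near the compact set of points $(S,0,0)$. At these
points $G=S^+$ and $H=I$. Since $\|P\|+\|Q\|\lesssim\|N\|_F/\sqrt n$, the first claim follows.

Because $H(S,0,0)$ does not depend on $S$, integrating the derivative along the segment
from $(0,0)$ to $(P,Q)$ gives
\[
\|H(S,P,Q)-H(S',P,Q)\|\lesssim\|S-S'\|(\|P\|+\|Q\|).
\]
Also $\|P-P'\|+\|Q-Q'\|\lesssim\|N-N'\|_F/\sqrt n$. The second claim now follows from
$\Phi-\Phi'=\Xs(H-H')+(N-N')G'+N(G-G')$.
\end{proof}

Call $k$ \emph{admissible} if
\[
T^*[X;k]=\Xs\,\Gamma_k\,(\Xst X/n)^{\otimes k}\quad\text{for all }X,
\]
where $\Gamma_k$ has its $r$ singular values in $[1/\kappa,\kappa]$. Under (A2), $k=m-1$ is
admissible with $\Gamma_{m-1}=\Gamma$. Under the additional hypothesis in Theorem
\ref{entrywise}(iii), so is $k=1$.

Let $\mathcal F_k(X)$ be the aligned frame of the leading left singular subspace of
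$T[X;k]$. Let $k$ be admissible, and let $X,X'$ be tame frames with overlap at least
$1/(2\kappa)$. Lemma \ref{step} applies with $S=\Gamma_k(\Xst X/n)^{\otimes k}$ and
$N=E[X;k]$. Here $\|S-S'\|\lesssim\|X-X'\|_F/\sqrt n$, so \eqref{E1} and \eqref{E2} give
\begin{equation}\label{contract}
\|\mathcal F_k(X)-\mathcal F_k(X')\|_F\le O(\rho)\|X-X'\|_F\le\tfrac12\|X-X'\|_F .
\end{equation}
The main task is therefore to show that the iterates stay tame.

\subsection{The iterates stay tame}

Given a constant $C_0\ge1$, call $X$ \emph{regular} if
\[
|X|_{s_0}\le\kappa+3\qquad\text{and}\qquad|X|_s\le(\kappa+3+6C_0)\,\psi(s)\quad\text{for all }s.
\]
Unlike tameness, this property does not involve the hypergraph. Define
\[
V_i(X)=\|E[X;k]_i\|,\qquad R_i(X)=\sum_jB_{ij}\|X_j\|^{2m-4}.
\]
For fixed $X$, these depend only on the variables $Z_e$ with $i\in e$.

\begin{Lemma}\label{row}
There is a constant $C_1$, depending on $m,r,\kappa$ but not on $C_0$, such that for large
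$n$, uniformly over $i$ and deterministic regular $X$,
\[
\|V_i(X)\|_{L^s}\le C_1\psi(s)\ \ (s\le s_1),\qquad
\|V_i(X)\|_{L^{s_0}}\lesssim d^{-1/4},\qquad
\|R_i(X)\|_{L^{s_1}}\lesssim\Delta+L^{2m-4}.
\]
If also $|X-\Xs|_{s_0}\le\sqrt\rho$, then $\|E[X;k]_i-E[\Xs;k]_i\|_{L^{\dd}}=o(1)$,
again uniformly.
\end{Lemma}

\begin{proof}
A regular matrix has $|X|_\infty\le e|X|_{s_1}=O(L)$. So $E'$ contributes
$O(n^{-1/3}L^{m-1})$ to a row, which is negligible in all the bounds. The rest of
$E[X;k]_i$ is $d^{-1}\sum_{e\ni i}(Z_e-\EE Z_e)f_e$, with deterministic vectors satisfying
\[
\|f_e\|\le(m-1)!\,F_e,\qquad F_e=\prod_{j\in e\setminus i}(1+\|X_j\|).
\]
In the notation of Lemma \ref{moment}, $a_s\le(1+|X|_s)^{m-1}$. That lemma applies with
$c_1=(\kappa+4)^{m-1}$ and $\gamma=m-1$, and gives
\[
\|V_i(X)\|_{L^s}\le C\psi(s)+C'\psi(s)^{m-1}/d .
\]
Only $C'$ depends on $C_0$. By \eqref{rho}, the last term is at most
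$C'(L^{m-2}/d)\psi(s)=o(\psi(s))$. This proves the first bound.

Rosenthal's inequality \cite{JSZ85} states that independent centered variables satisfy
$\|\sum Y_e\|_{L^s}\le Cs\big((\sum\EE Y_e^2)^{1/2}+(\sum\EE|Y_e|^s)^{1/s}\big)$ for $s\ge2$.
Applied to each coordinate with $s=s_0$, it gives
$\|V_i(X)\|_{L^{s_0}}\lesssim s_0(\sqrt d+d^{1/s_0})/d\lesssim d^{-1/4}$.

For $R_i$, take $F_e=\sum_{j\in e\setminus i}\|X_j\|^{2m-4}$. Then
$a_s\lesssim|X|_{(2m-4)s}^{2m-4}\lesssim\psi(s)^{2m-4}$, and Lemma \ref{moment} applies with
$\gamma=2m-4$.

For the last claim, the coefficient vectors are bounded by a constant times
\[
F_e=\sum_{j\in e\setminus i}\|X_j-\Xs_j\|\prod_{l\in e\setminus\{i,j\}}(\kappa+\|X_l\|).
\]
Now $a_s\lesssim|X-\Xs|_s(\kappa+|X|_s)^{m-2}$. This is $o(1)$ for $s\le s_0$, and
$O(\psi(s)^{m-1})$ for all $s$. So Lemma \ref{moment} applies with $\nu=\dd$ and with $c_1$
an arbitrarily small constant. The resulting bound is $O(c_1)+o(1)$.
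\end{proof}

From now on fix $C_0=2C_1C_2+1$ and $\ell_1=\lceil\log^2n\rceil$.

\begin{Proposition}\label{iterates}
Assume (A1) and $|\Xs|_\infty\le\kappa$. Let $X^0$ be a deterministic frame with
$|X^0|_\infty\le\kappa$ and overlap at least $1/\kappa$. Let $k_0,k_1,\dots$ be a
deterministic sequence of admissible values, and let
$X^{\ell+1}=\mathcal F_{k_\ell}(X^\ell)$. With high probability, for $1\le\ell\le2\ell_1$
the frame $X^\ell$ is tame, $\|X^\ell-\Xs\|_F\lesssim\rho\sqrt n$, and $|X^\ell|_{\dd}=O(1)$,
with constants independent of $\ell$. Moreover, with $k=k_{\ell_1-1}$,
\[
\big|X^{\ell_1}-T[\Xs;k]\,\Gamma_k^+\big|_{\dd}=o(1).
\]
\end{Proposition}

\begin{proof}
Let $X^{\ell,i}$ be the same iteration for the tensor $T^*+E^{(i)}$. It is independent of
$(Z_e)_{e\ni i}$. Put
\[
D^\ell_i=\|X^\ell-X^{\ell,i}\|_F,\qquad D^\ell=(D^\ell_i)_{i\le n}.
\]
If $X^{\ell,i}$ is regular, let $V^\ell_i=V_i(X^{\ell,i})$, with $k=k_\ell$, and let
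$R^\ell_i=R_i(X^{\ell,i})$. Otherwise set both to zero. Conditioning on $X^{\ell,i}$ shows
that the bounds of Lemma \ref{row} hold for these variables. In particular
$\EE|V^\ell|_s^s\le(C_1\psi(s))^s$, so $\PP(|V^\ell|_s>2C_1\psi(s))\le2^{-s}$. We treat the
other two bounds by Markov's inequality in the same way. Since $\ell_12^{-s_0}=o(1)$ and
$s_1\ge\log n$, with high probability
\begin{equation}\label{good}
|V^\ell|_s\le2C_1\psi(s),\qquad|V^\ell|_{s_0}\lesssim d^{-1/4},\qquad
\max_iR^\ell_i\lesssim\Delta+L^{2m-4}
\end{equation}
for all $\ell\le2\ell_1$ and $s_0\le s\le s_1$.

On this event and that of Lemma \ref{noise}, we prove by induction that $X^\ell$ has overlap
at least $1/\kappa$ and that
\begin{equation}\label{hyp}
\max_i\|X^{\ell,i}_i\|\le\kappa+1,\qquad|D^\ell|_{s_0}\le1,\qquad
|D^\ell|_s\le C_0\psi(s)\quad(s_0\le s\le s_1).
\end{equation}
This is clear for $\ell=0$. Suppose it holds for $\ell$.

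\emph{The copies are regular.} We have $|D^\ell|_\infty\le e|D^\ell|_{s_1}\le3C_0L$. Hence
$|D^\ell|_s\le3C_0\psi(s)$ for all $s$. Since $\|X^\ell_j\|\le\|X^{\ell,j}_j\|+D^\ell_j$, for
$s\ge2$ we get
\begin{equation}\label{transfer}
|X^\ell|_s\le\kappa+1+|D^\ell|_s,\qquad
|X^\ell-X^{\ell,i}|_s\le n^{-1/s}D^\ell_i\le|D^\ell|_s .
\end{equation}
Thus every $X^{\ell,i}$ is regular, and $|X^\ell|_{\dd}=O(1)$.

\emph{All the frames are tame.} Since $|X^\ell|_{s_0}\le\kappa+2$, at most
$n2^{-s_0}\le n/d^4$ rows of $X^\ell$ have norm above $2(\kappa+2)$. By $B_{ij}\le2$ and
\eqref{good},
\[
R_i(X^\ell)\lesssim R^\ell_i+(D^\ell_i)^{2m-4}\lesssim\Delta+L^{2m-4}.
\]
So $X^\ell$ is tame, with a constant that does not depend on $\ell$. Each $X^{\ell,i}$ is
within Frobenius distance $O(L)$ of it. Hence it is also tame, and has overlap at least
$1/(2\kappa)$.

\emph{The next step.} Apply Lemma \ref{step} with $N=E[X^\ell;k_\ell]$ and
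$N'=E^{(i)}[X^{\ell,i};k_\ell]$. By \eqref{E1}, $\|X^{\ell+1}-\Xs\|_F\lesssim\rho\sqrt n$,
which gives the overlap bound. Row $i$ of $N'$ is zero, so
\begin{equation}\label{ownrow}
\|X^{\ell+1,i}_i-\Xs_i\|\lesssim\rho .
\end{equation}
By \eqref{E2} and \eqref{E3}, $\|N-N'\|_F\le V^\ell_i+O(\rho)(1+D^\ell_i)$. Also
$\|N\|_F\|S-S'\|\lesssim\rho D^\ell_i$. Therefore
\[
D^{\ell+1}_i\le C_2V^\ell_i+O(\rho)(1+D^\ell_i).
\]
With \eqref{good}, this gives $|D^{\ell+1}|_{s_0}\lesssim\rho$ and
$|D^{\ell+1}|_s\le(2C_1C_2+o(1))\psi(s)\le C_0\psi(s)$. The induction is complete.

\emph{The expansion.} Let $\ell=\ell_1-1$ and $N=E[X^\ell;k]$. By \eqref{ownrow},
\eqref{transfer} and $|D^\ell|_{s_0}\lesssim\rho$, we have
$|X^{\ell,i}-\Xs|_{s_0}\lesssim\rho$ for all $i$. By \eqref{E2},
\[
\|N_i-E[\Xs;k]_i\|\le O(\rho)D^\ell_i+\|E[X^{\ell,i};k]_i-E[\Xs;k]_i\| .
\]
Multiply the last term by the indicator that $X^{\ell,i}$ is regular and
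$|X^{\ell,i}-\Xs|_{s_0}\le\sqrt\rho$. This indicator equals one on our event, and it depends
only on $X^{\ell,i}$. The last claim of Lemma \ref{row} and Markov's inequality then give
$|N-E[\Xs;k]|_{\dd}=o(1)$ with high probability. Similarly $|E[\Xs;k]|_{\dd}=O(1)$, since
$\Xs$ is regular. By Lemma \ref{step},
\[
X^{\ell_1}=\Xs(I+O(\rho))+N(\Gamma_k^++O(\rho)).
\]
Finally, $\Xs+E[\Xs;k]\Gamma_k^+=T[\Xs;k]\Gamma_k^+$.
\end{proof}

\subsection{Completion of the proof}

\emph{Part (i).} Let $k$ be admissible. Apply Proposition \ref{iterates} with $X^0=\Xs$ and
$k_\ell\equiv k$. By \eqref{contract}, $\|X^{\ell_1+1}-X^{\ell_1}\|_F\le n^{-2}$. All frames
within Frobenius distance $1$ of $X^{\ell_1}$ are tame and have overlap $1-o(1)$. So
$\mathcal F_k$ is a contraction of this closed set into itself. It has a fixed point
$\Xh^{(k)}$ within $2n^{-2}$ of $X^{\ell_1}$, which inherits the conclusions of the
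proposition. Put $\Xh=\Xh^{(m-1)}$ and $\Gh=\Xh^\top T[\Xh]/n$. From
$\|\Xh-\Xs\|_F\lesssim\rho\sqrt n$ and \eqref{E1} we get $\Gh=\Gamma+O(\rho)$. This proves (i).

We also record the case $k=1$. Lemma \ref{noise} gives $\|W(E)\|\lesssim\rho$. So if $k=1$
is admissible, $W(T)$ has $r$ eigenvalues of modulus at least $1/\kappa-o(1)$, and the
others are $o(1)$. The span of $\Xh^{(1)}$ is invariant under $W(T)$, which acts on it by the
matrix $\Gamma_1+o(1)$. Hence $\Xh^{(1)}$ is a frame of the leading eigenspace, and
\begin{equation}\label{matrixexp}
\big|\Xh^{(1)}-W(T)\Xs\Gamma_1^{-1}\big|_{\dd}=o(1).
\end{equation}

\emph{Part (ii).} Let $Y_\perp=T[\Xh]-\Xh\Gh$. Since $\Xh$ spans a left singular subspace of
$T[\Xh]$, we have $Y_\perp\Gh^\top=0$. Also $\|Y_\perp\|_F\lesssim\rho\sqrt n$. The objective
is invariant under rotations of $X$, so we may write
\[
X=\Xh M+\Theta,\qquad\Xh^\top\Theta=0,\qquad M=(I-\Theta^\top\Theta/n)^{1/2}.
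\]
Put $\delta=\|\Theta\|_F/\sqrt n\in(0,\sqrt r]$. Then $\Theta$ is tame and
$\|M-I\|\le\delta^2$. Moreover,
$\|\Xst\Theta\|/n=\|(\Xs-\Xh)^\top\Theta\|/n\lesssim\rho\delta$.

Expand the symmetric tensor $X^\top T[X]/n$ according to the number of arguments equal to
$\Theta$. The term with none is $M\Gh M^{\otimes(m-1)}=\Gh+O(\delta^2)$. Its squared norm is
at most
\[
\|M\Gh\|_F^2=\|\Gh\|_F^2-\|\Theta\Gh\|_F^2/n\le\|\Gh\|_F^2-\delta^2/(4\kappa^2).
\]
Up to a permutation of the modes, each term with one $\Theta$ equals
$\Theta^\top Y_\perp M^{\otimes(m-1)}/n$, which has norm $O(\rho\delta)$. Its inner product
with the first term is $O(\rho\delta^3)$, because $\langle\Gh,\Theta^\top Y_\perp\rangle=0$.
In the terms with two or more $\Theta$, the part from $E$ is $O(\rho\delta^2)$ by Lemma
\ref{noise}, and the part from $T^*$ is $O(\rho^2\delta^2)$. Altogether,
\[
\|X^\top T[X]/n\|_F^2\le\|\Gh\|_F^2-\delta^2/(4\kappa^2)+O(\rho\delta^2)<\|\Gh\|_F^2 .
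\]

\emph{Part (iii).} For a deterministic start, the first $\ell_1$ iterates are tame and have
overlap at least $1/\kappa$, by Proposition \ref{iterates}. By \eqref{contract}, their
distance to $\Xh$ is halved at each step. After that they are within distance $1$ of $\Xh$,
so \eqref{contract} continues to apply.

For the start $\Xh^{(1)}$, apply Proposition \ref{iterates} to the sequence that starts at
$\Xs$, takes $\ell_1$ steps with $k=1$, and then takes $\ell_1$ steps with $k=m-1$. At time
$\ell_1$ this sequence is within $2n^{-2}$ of $\Xh^{(1)}$. By \eqref{contract} and induction,
the first $\ell_1$ HOOI iterates from $\Xh^{(1)}$ stay within $2n^{-2}$ of it. They are
therefore tame with overlap $1-o(1)$, and we conclude as before. \qed

\section{Proof of Theorem \ref{breakdown}}

Put $k=m-1$. Up to a scalar factor, the iterates are given by $x^0=\one$ and
\[
x^{h+1}_i=\sum_{e\ni i}T_e\prod_{j\in e\setminus i}x^h_j .
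\]
Let
\[
D_1=\Big\lfloor\frac{\log n}{2m\log\log n}\Big\rfloor,\qquad D_0=8d+(\log\log n)^3 .
\]
Since $d\ll d_*$, we have $D_0^{k/(k-1)}=o(D_1)$.

First we find a hyperedge all of whose nodes have degree at least $D_1$. Split the nodes
into two halves. For each node in the first half, count its hyperedges whose other nodes
all lie in the second half. These counts are independent binomial variables with means
bounded below. Each is at least $D_1$ with probability at least $n^{-1/(2m)-o(1)}$. So with
high probability at least $n^{1-1/(2m)-o(1)}$ nodes have this property. The hyperedges inside
the first half are independent of these counts. The number of them formed by such nodes is
thus binomial with mean at least $n^{1/2-o(1)}$, and is positive with high probability. On
any one of them, induction gives $x^h_i\ge D_1^{k^{h-1}}$ for $h\ge1$.

Next, call a node \emph{bad} if a node of degree above $D_0$ lies within distance $\ell$ of
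it. The expected number of paths of $h$ hyperedges from a given node is at most $d^h$. The
last node of a shortest path lies in at most one of its hyperedges. The probability that it
lies in at least $D_0-1$ other hyperedges is at most $2^{1-D_0}$, by the Chernoff bound. So a
node is bad with probability at most $(\ell+1)d^\ell2^{1-D_0}=o(1)$. With high probability
there are $o(n)$ bad nodes.

Every other node has $x^\ell_i\le D_0^{1+k+\dots+k^{\ell-1}}$. Since $k^{\ell-1}\ge\log n$,
\[
\frac{x^\ell_i}{|x^\ell|_\infty}\le\Big(\frac{D_0^{k/(k-1)}}{D_1}\Big)^{k^{\ell-1}}\le\frac1n .
\]
The Cauchy--Schwarz inequality on the bad nodes now gives
$\sum_ix^\ell_i\le|x^\ell|_\infty+o(\sqrt n)\|x^\ell\|=o(\sqrt n)\|x^\ell\|$. \qed

\section{Proof of Theorem \ref{recovery}}\label{sec:rec}

Condition on labels with $|\sum_i\sigma_i|\le n^{2/3}$, an event of high probability. Center
and rescale $\sigma$ to a vector $\tilde\sigma$ such that $\Xs=(\one,\tilde\sigma)$ is a
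frame. Then $\tilde\sigma_i=\sigma_i+O(n^{-1/3})$. Let $f_0=(1,0)$ and
$f_\pm=(1,\pm1)/2$. Up to an error $O(n^{-1/3})$, the number $\langle\Xs_i,f_\pm\rangle$ is
the indicator of $i\in I_\pm$.

Consider the censored model. Conditions (A1) and (A2) hold with $E'=\EE T-T^*$ and
\begin{equation}\label{core}
\mathcal C=q\,f_0^{\otimes m}+(p-q)\big(f_+^{\otimes m}+f_-^{\otimes m}\big).
\end{equation}
Indeed, the two rows of $\Gamma$ are
\[
\gamma_1=q\,f_0^{\otimes(m-1)}+\frac{p-q}2\big(f_+^{\otimes(m-1)}+f_-^{\otimes(m-1)}\big),\qquad
\gamma_2=\frac{p-q}2\big(f_+^{\otimes(m-1)}-f_-^{\otimes(m-1)}\big).
\]
They are orthogonal, and $\|\gamma_1\|>\|\gamma_2\|>0$. The mean row of $\Xs$ is $f_0$, so
\begin{equation}\label{gamma1}
\Gamma_1=\operatorname{diag}\big(q+2^{1-m}(p-q),\ 2^{1-m}(p-q)\big).
\end{equation}
Thus all parts of Theorem \ref{entrywise} apply.

The two leading left singular vectors of $T[\Xh]$, scaled to norm $\sqrt n$, are $\Xh$ times
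the eigenvectors of
$\Gh\Gh^\top=\operatorname{diag}(\|\gamma_1\|^2,\|\gamma_2\|^2)+o(1)$. By Theorem
\ref{entrywise}(iii) and \eqref{E2}, stopping after $\lceil20\log n\rceil$ steps changes them
by $O(n^{-10})$. Scale $u$ to norm $\sqrt n$ and choose its sign suitably. Theorem
\ref{entrywise}(i) then gives
\[
\big|u-T[\Xs]\gamma_2^\top/\|\gamma_2\|^2\big|_{\dd}=o(1).
\]
The constant part of $T$ cancels in $T[\Xs]\gamma_2^\top$, because
$\sum_j\langle\Xs_j,f_\pm\rangle=n/2$. All degrees are $O(\Delta)$, so replacing
$\tilde\sigma$ by $\sigma$ in the remaining part costs $o(1)$ in each row. Hence, for a
constant $c>0$,
\begin{equation}\label{genie}
\Big|u-\frac cd\,g\Big|_{\dd}=o(1),\qquad
g_i=\sum_{e\ni i,\ e\setminus i\subset I_+}Z_e-\sum_{e\ni i,\ e\setminus i\subset I_-}Z_e .
\end{equation}
Note that $\theta g_i$ is the log-likelihood ratio for $\sigma_i$ when all other labels are
known.

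Each of the two sums has $(1+o(1))n^{m-1}/(2^{m-1}(m-1)!)$ terms. In
$\EE e^{-\theta\sigma_ig_i/2}$, each term contributes the factor
\[
1-\alpha\Big(1-\sqrt{pq}-\sqrt{(1-p)(1-q)}\Big)
=1-\frac\alpha2\Big((\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2\Big).
\]
Therefore, for any fixed $\eta>0$,
\begin{equation}\label{chernoff}
\PP(\sigma_ig_i\le\eta d)\le\exp\big(\theta\eta d/2-(1-o(1))d/I_m\big).
\end{equation}
A mislabelled node satisfies either $\sigma_ig_i\le\eta d$ or $|u_i-cg_i/d|\ge c\eta$. By
\eqref{chernoff} and Markov's inequality, with high probability at most
$n\exp(\theta\eta d-d/I_m)$ nodes are of the first kind. By \eqref{genie}, at most
$n\,(o(1))^{d}$ are of the second kind. Letting $\eta\to0$ slowly proves the bound. If
$d=t\log n$ with $t>I_m$, the bound is less than one.

In the uncensored model, replace $(p,q)$ by $(a,b)$ in \eqref{core} and take
$\theta=\log(a/b)$. The factors from the two sums are now $1-\alpha(a-\sqrt{ab})$ and
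$1+\alpha(\sqrt{ab}-b)$. So \eqref{chernoff} holds with the second value of $I_m$ in
\eqref{Im}, and the rest of the proof is unchanged. \qed

\section{Proof of Theorem \ref{matrix}}

Condition on $\sigma$ as in Section \ref{sec:rec}. For $h\in\{0,1\}$, let $N_{ih}$ count the
hyperedges $e\ni i$ with $A_e=h$. Let $S_{ih}$ be the sum of
$z_e=\sum_{j\in e\setminus i}\sigma_j$ over these hyperedges. Define the profile of node $i$ as
\[
\zeta_i=(N_{i1},N_{i0},S_{i1},S_{i0})/d\in\RR^4 .
\]
The tensor $T^w$ satisfies (A1). Its core is \eqref{core} with $p$ replaced by
$w_1p+w_0(1-p)+w_2$, and with $q$ replaced in the same way. Write
$\operatorname{diag}(\lambda_1,\lambda_2)$ for the corresponding matrix \eqref{gamma1}. If
$\lambda_1=\lambda_2=0$, the outlier space is trivial by Lemma \ref{noise}. Otherwise, keep
only the columns of $(\one,\tilde\sigma)$ with $\lambda_j\ne0$. Then $k=1$ is admissible, and
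\eqref{matrixexp} holds for $|\cdot|_\infty$ because $d=t\log n$. Thus the outlier space has
a frame whose $i$-th row consists, up to a uniform $o(1)$, of those of the two numbers
\begin{equation}\label{affine}
\frac1{\lambda_1}\Big((m-1)!\,\frac{w_1N_{i1}+w_0N_{i0}}d+w_2\Big),\qquad
\frac{(m-2)!}{\lambda_2}\cdot\frac{w_1S_{i1}+w_0S_{i0}}d
\end{equation}
for which $\lambda_j\ne0$.

The function maximized in \eqref{Km} is strictly concave and tends to $-\infty$ in both
directions. Its derivative at zero is $(m-1)2^{1-m}(a-b)$. So the maximizers $\vartheta_1$
for $(p,q)$ and $\vartheta_0$ for $(1-p,1-q)$ satisfy $\vartheta_1>0>\vartheta_0$.

\emph{Part (i).} Take $w_1=\vartheta_1$ and $w_0=\vartheta_0$, and choose $w_2$ so that
$\lambda_1=0$. Then $\lambda_2>0$. The exponential Markov inequality gives
\[
\PP\big(\sigma_i(\vartheta_1S_{i1}+\vartheta_0S_{i0})\le\eta d\big)
\le\exp\big(\eta d-(1-o(1))d/K_m\big).
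\]
For small $\eta>0$ this is $o(1/n)$. A union bound and \eqref{affine} prove (i).

\emph{Part (ii).} We first show that there is an open ball in $\RR^4$ with the following
property: for each fixed point of the ball, with high probability both communities contain
a node whose profile is within $o(1)$ of that point.

Fix a small $\eta>0$ and a set $U\subset I_+$ of size $\lceil n^{1-\eta}\rceil$. For $i\in U$,
classify the revealed hyperedges with $e\cap U=\{i\}$ by the pair $(h,z)=(A_e,z_e)$. The
expected counts are $(\mu_{h,z}+o(1))\log n$, where
\[
\mu_{1,z'}=\frac t{(m-1)!}\EE[\pi_{p,q};\,z=z'],\qquad
\mu_{0,z'}=\frac t{(m-1)!}\EE[\pi_{1-p,1-q};\,z=z'].
\]
Fix positive numbers $\nu_{h,z}$. By Stirling's formula, the probability that all the counts
equal $\lfloor\nu_{h,z}\log n\rfloor$ is $n^{-\mathcal R(\nu)+o(1)}$, where
\[
\mathcal R(\nu)=\sum_{h,z}\Big(\nu_{h,z}\log\frac{\nu_{h,z}}{\mu_{h,z}}-\nu_{h,z}+\mu_{h,z}\Big).
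\]
These events are independent over $i\in U$. So one of them occurs with high probability if
$\mathcal R(\nu)<1-\eta$. The expected number of revealed hyperedges containing $i$ and
another node of $U$ is $n^{-\eta+o(1)}$. Hence, with high probability, there are $O(1)$ of
them for every $i\in U$, and they change each profile by $o(1)$.

Take $\nu^0_{h,z}=\mu_{h,z}e^{-\vartheta_hz}$. The optimality of $\vartheta_h$ gives
$\sum_zz\nu^0_{h,z}=0$, and so $\mathcal R(\nu^0)=t/K_m<1$. For small $\eta$ we therefore have
$\mathcal R<1-\eta$ on a neighbourhood of $\nu^0$. The linear map from $\nu$ to the limiting
profile is onto $\RR^4$. So the image of this neighbourhood contains a ball centered at a
point whose last two coordinates are zero. For $I_-$, the same argument applies with these
two coordinates negated, which preserves the ball. This proves the claim.

By \eqref{affine}, two nodes whose profiles differ by $o(1)$ have rows that differ by $o(1)$
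for each of finitely many weights. This is the second assertion of (ii). For the first, fix
five affinely independent points of the ball. The affine functions of the profile in
\eqref{affine} have linearly independent linear parts. By compactness, there is $c>0$ such
that every combination of them with a unit coefficient vector has modulus at least $c$ at
one of the five points. The corresponding vector of the outlier space has the same sign at
two nodes from different communities.

\emph{Part (iii).} In \eqref{Km}, pair $\varepsilon$ with $-\varepsilon$. The pair of constant
vectors contributes
\[
2^{1-m}\big(a(1-e^{-(m-1)\vartheta})+b(1-e^{(m-1)\vartheta})\big),
\]
whose maximum is $2^{1-m}(\sqrt a-\sqrt b)^2$. Every other pair contributes
$2^{2-m}b(1-\cosh(\vartheta z))\le0$. For $m=3$ these pairs have $z=0$, so $K_3=I_3$. For
$m\ge4$ one of them has $z\ne0$. Since the maximizers are nonzero, $K_m>I_m$.

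Finally, let $c=\min(a,b)$. Write $\pi_{a,b}=c+(\pi_{a,b}-c)$, and use $1-e^{-x}\le x$ in the
second part. This gives
\[
\EE\big[\pi_{a,b}(1-e^{-\vartheta z})\big]
\le-\frac{c(m-1)\vartheta^2}2+\frac{(m-1)(a-b)\vartheta}{2^{m-1}}
\le\frac{(m-1)(a-b)^2}{2c\,4^{m-1}} .
\]
Since $(a-b)^2\le4\max(a,b)(\sqrt a-\sqrt b)^2$,
\[
\Lambda_m(a,b)\le\frac{m-1}{2^{m-2}}\cdot\frac{\max(a,b)}{\min(a,b)}\cdot
\frac{(\sqrt a-\sqrt b)^2}{2^{m-1}} .
\]
Applying this to $(p,q)$ and to $(1-p,1-q)$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AFWZ20}
Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random
matrices with low expected rank. \textit{The Annals of Statistics}, 48, 1452--1474.

\bibitem{AZ22}
Agterberg, J. and Zhang, A. R. (2022). Estimating higher-order mixed memberships via the
$\ell_{2,\infty}$ tensor perturbation bound. arXiv:2212.08642.

\bibitem{CLPC19}
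Cai, C., Li, G., Poor, H. V. and Chen, Y. (2019). Nonconvex low-rank tensor completion from
noisy data. arXiv:1911.04436.

\bibitem{CLW19}
Chien, I, Lin, C.-Y. and Wang, I-H. (2018). On the minimax misclassification ratio of
hypergraph community detection. arXiv:1802.00926.

\bibitem{DDV00}
De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000). On the best rank-1 and
rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors. \textit{SIAM Journal on
Matrix Analysis and Applications}, 21, 1324--1342.

\bibitem{DGMS21}
Dhara, S., Gaudio, J., Mossel, E. and Sandon, C. (2021). Spectral recovery of binary
censored block models. arXiv:2107.06338.

\bibitem{GJ23}
Gaudio, J. and Joshi, N. (2023). Community detection in the hypergraph SBM: exact recovery
given the similarity matrix. \textit{Conference on Learning Theory}. arXiv:2208.12227.

\bibitem{JSZ85}
Johnson, W. B., Schechtman, G. and Zinn, J. (1985). Best constants in moment inequalities
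for linear combinations of independent and exchangeable random variables. \textit{The
Annals of Probability}, 13, 234--253.

\bibitem{KSX20}
Ke, Z. T., Shi, F. and Xia, D. (2020). Community detection for hypergraph networks via
regularized tensor power iteration. arXiv:1909.06503.

\bibitem{KBG18}
Kim, C., Bandeira, A. S. and Goemans, M. X. (2018). Stochastic block model for hypergraphs:
statistical limits and a semidefinite programming approach. arXiv:1807.02884.

\bibitem{KS03}
Krivelevich, M. and Sudakov, B. (2003). The largest eigenvalue of sparse random graphs.
\textit{Combinatorics, Probability and Computing}, 12, 61--72.

\bibitem{L97}
Lata{\l}a, R. (1997). Estimation of moments of sums of independent real random variables.
\textit{The Annals of Probability}, 25, 1502--1513.

\bibitem{MWCC20}
Ma, C., Wang, K., Chi, Y. and Chen, Y. (2020). Implicit regularization in nonconvex
statistical estimation. \textit{Foundations of Computational Mathematics}, 20, 451--632.

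\bibitem{MX24}
Ma, W. and Xia, D. (2024). Statistical inference in tensor completion: optimal uncertainty
quantification and statistical-to-computational gaps. arXiv:2410.11225.

\bibitem{S00}
Seginer, Y. (2000). The expected norm of random matrices. \textit{Combinatorics, Probability
and Computing}, 9, 149--166.

\bibitem{WCW21}
Wang, H., Chen, J. and Wei, K. (2021). Implicit regularization and entrywise convergence of
Riemannian optimization for low Tucker-rank tensor completion. arXiv:2108.07899.

\bibitem{WPW23}
Wang, J., Pun, Y.-M., Wang, X., Wang, P. and So, A. M.-C. (2023). Projected tensor power
method for hypergraph community recovery. \textit{International Conference on Machine
Learning}.

\bibitem{YZZ21}
Yuan, M., Zhao, B. and Zhao, X. (2021). Community detection in censored hypergraph.
arXiv:2111.03179.

\bibitem{ZT21}
Zhang, Q. and Tan, V. Y. F. (2021). Exact recovery in the general hypergraph stochastic
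block model. arXiv:2105.04770.

\bibitem{ZZ21}
Zhou, Z. and Zhu, Y. (2019). Sparse random tensors: concentration, regularization and
applications. arXiv:1911.09063.

\end{thebibliography}
\end{document}
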